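# Parallel Personalized PageRank and Laplacian Solving on Undirected Graphs with Linear Work per Digit: A Constant-Stretch Forest Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard algorithms for personalized PageRank (PPR) slow down as the decay factor $\alpha$ decreases. Parallel Laplacian solvers avoid this on undirected graphs, but they pay extra logarithmic factors in work. We show that neither loss is necessary. On a randomized PRAM with exact real arithmetic, a Laplacian system on a connected weighted undirected graph with $m$ edges can be solved to root-mean-square relative error $\epsilon$ in the energy norm with $O(m\log(1/\epsilon))$ work and $\log^{O(1)}m\cdot\log(1/\epsilon)$ depth. As a consequence, single source and single target PPR queries on simple unweighted undirected graphs with $n$ vertices, at threshold and failure probability $1/n$, take $O(m\log(n/\epsilon))$ work and polylogarithmic depth for every $\alpha\in(0,1)$. The main tool is a new distribution of reweighted forests, which may contain copies of vertices. The expected energy of the forest is at most that of the graph, and the $3/4$-th power of its stretch is bounded on average by an absolute constant. We sample such a forest in linear expected work and polylogarithmic expected depth.

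**Keywords:** personalized PageRank; random forests; Laplacian solvers; parallel algorithms

## 1 INTRODUCTION

The PPR value $\pi(s,t)$ is the probability that a random walk from $s$, stopped with probability $\alpha$ at each step, ends at $t$. For constant $\alpha$, power iteration computes a PPR vector with $O(m)$ work and logarithmic depth per digit of accuracy. Clustering and graph learning often need a small $\alpha$, and both costs then grow as $1/\alpha$.

Liao, Li, Dai and Wang [19] proposed random spanning forests to reduce this dependence. The cost of drawing one of their forests is governed by the spectrum of the graph, and it grows slowly on their datasets. Their worst-case query bounds still grow polynomially in $1/\alpha$. This leaves a natural question: can every $\alpha$ be handled with the work that power iteration needs for constant $\alpha$, while keeping the computation highly parallel?

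On an undirected graph, a PPR query is a Laplacian system, but the published solvers do not answer this question. The sequential solver of Jambulapati and Sidford [12] takes $m(\log\log n)^{O(1)}\log(1/\epsilon)$ time. Solvers of polylogarithmic depth lose powers of $\log n$ in work [17, 21, 25]. For example, Sachdeva and Zhao [25] need $O(m\log^3n\log\log n)$ or $O((m+n\log^5n)\log n\log\log n)$ work for constant accuracy.

We answer the question by changing the distribution of the forest and using it as a preconditioner. Our contributions are as follows.

**A new forest theorem.** Spanning trees can require logarithmic stretch on a constant fraction of the edges. We allow a random forest to have heavy edges and copies of vertices, and we bound its energy only in expectation. The average $3/4$-th power of the stretch then drops to a constant, and the forest can be sampled in linear expected work (Theorem 3.1).

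**A linear-work parallel solver.** We solve Laplacian systems on connected undirected graphs with arbitrary positive weights in $O(m\log(1/\epsilon))$ work and $\log^{O(1)}m\cdot\log(1/\epsilon)$ depth (Theorem 5.1). The bounds include all preprocessing, and the error is measured in mean square.

**PPR queries with no dependence on $\alpha$.** On undirected graphs, both queries studied in [19] can be answered in polylogarithmic depth with $O(m)$ work per digit. The bounds contain no term in $\alpha$, not even $\log(1/\alpha)$ (Theorem 6.1).

All results assume exact real arithmetic. The constants are very large and the exponent in the depth is not optimized, so we make no claim about practical speed.

## 2 PRELIMINARIES

Graphs are undirected, have positive weights $w_e$, and may have parallel edges. Loops are discarded, and input graphs have no isolated vertices. The *energy* of a vector $x$ in $H$ is

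$$H(x)=\sum_{e=uv\in H}w_e(x_u-x_v)^2=x^\top L_Hx.$$

We write $\|x\|_L^2=x^\top Lx$. Let $D$ be the diagonal matrix of the weighted degrees $d_v$, and let $\beta=\alpha/(1-\alpha)$. Then [19, Eq. (4)]

$$\pi(s,v)=\big[(L+\beta D)^{-1}\beta D\big]_{sv}.\tag{1}$$

Fix $p=3/4$. The *length* of an edge $f$ is $w_f^{-p}$, and $d_R$ denotes distance in a graph $R$ under these lengths. For an edge $e=uv$ of another graph, put

$$\mathrm{cost}_R(e)=w_e^p\,d_R(u,v).$$

More generally, the cost of a route for $e$ is $w_e^p$ times the length of the route. If $R$ is a forest, the *stretch* of $e$ is $s_e=\sum_f w_e/w_f$, summed over the path from $u$ to $v$. Since $p<1$, we have $s_e^p\le\mathrm{cost}_R(e)$.

**Definition 2.1 (Domination).** Let $R$ be a random graph in which each vertex is a vertex of $H$ or a designated *copy* of one. Extend each vector on $V(H)$ by giving a copy the value of its original. We say that $R$ is *dominated* by $H$ if $\mathbb E\,R(x)\le H(x)$ for every fixed $x$.

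Our model is the randomized CRCW PRAM. Arithmetic, square roots and comparisons on reals are exact, and they take unit time, as does drawing a uniform random number. We use four known results.

**Fact 2.2 ([11, 24]).** On inputs of size $N$, each of the following takes expected $O(N)$ work and polylogarithmic depth: prefix sums; sorting integers of size $O(N)$; rooting a forest; accumulating values over subtrees and root paths; and $O(N)$ lowest common ancestor queries. Comparison sorting takes $O(N\log N)$ work and polylogarithmic depth.

**Fact 2.3 ([10]).** A multigraph with $N$ edges and positive lengths $l_e$ has a spanning forest $F$ in which the average of $d_F(u,v)/l_{uv}$ over all edges is $O(\log^3(N+1))$.

The same bound holds for an average with positive multiplicities $a_e$. To see this, replace $e$ by $\lceil Na_e/\sum_f a_f\rceil$ parallel edges.

**Fact 2.4 ([25]).** On a connected weighted multigraph with $N$ edges, a Laplacian system can be solved with high probability to any fixed relative error in the energy norm, using $N\log^{O(1)}N$ work and $\log^{O(1)}N$ depth.

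When $N=O(m)$, we run $O(\log m)$ copies and keep the vector $y$ minimizing $y^\top Ly-2b^\top y$. This gives failure probability at most $m^{-2}$, work $O(N\log^{c_*}m)$ and depth $O(\log^{c_*}m)$, for a constant $c_*$.

**Fact 2.5 (Matrix Chernoff [27]).** Let $Y$ be a fixed positive semidefinite operator in dimension $d$. Let $X_j$ be independent positive semidefinite operators of norm at most $a$, with $Y+\sum_j\mathbb EX_j=I$. For $0<\delta\le1$,

$$\Pr\Big[\big\|Y+\textstyle\sum_jX_j-I\big\|>\delta\Big]\le 2d\,e^{-\delta^2/(3a)}.$$

We often repeat an experiment until it succeeds. If the success probability is at least $1/2$, this at most doubles the expectation of any nonnegative function of the outcome.

## 3 THE CONSTANT-STRETCH FOREST THEOREM

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Given a graph $H$ with $m$ edges, one can sample a forest $T$ on $V(H)$ and copies of its vertices such that

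1. $T$ always has at most $4m$ edges and satisfies $\sum_{e\in H}\mathrm{cost}_T(e)\le Cm$;
2. $T$ is dominated by $H$.

The expected work is $O(m)$ and the expected depth is $\log^{O(1)}m$.

This section proves two lemmas, and Section 4 assembles them. Both sections use a sufficiently large absolute constant $\ell$. Constants in work and depth bounds may depend on $\ell$. All other implied constants are independent of $\ell$.

### 3.1 Reducing the number of vertices

The first lemma moves edges onto a small set of centers. The number of vertices drops by almost a factor $\ell$, while the loss in weight is only polylogarithmic in $\ell$ on average.

**Lemma 3.2.** Let $H$ have $N$ vertices and maximum degree at most 3. Let $P$ be a set of *protected* edges, let $H^\circ=H-P$, and let $\nu_e\in[1,\ell^2]$ for $e\in H^\circ$. In expected $O(N)$ work and polylogarithmic depth one can compute:

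- a set $Z$ of *centers* containing the endpoints of $P$;
- a forest $F$ on $V(H)$ with at most one center in each component;
- a division of the edges of $H^\circ$ into *internal* and *cut* edges;
- for each cut edge $e=uv$, centers $z(u),z(v)$ and a number $\delta_e\ge1$.

The *core* $Q$ has an edge $z(u)z(v)$ of weight $w_e/\delta_e$ for each cut edge $e$. Put $\mathrm{loc}(e)=w_e^pd_F(u,v)$ if $e$ is internal, and $\mathrm{loc}(e)=w_e^p\big(d_F(u,z(u))+d_F(v,z(v))\big)$ if $e$ is cut. For a number $c=O(\log^5\ell)$:

(a) $|Z|\le2|P|+O(N\log\ell/\ell)$;

(b) $\sum_{e\text{ cut}}\nu_e\delta_e\le c\sum_e\nu_e$ and $\sum_e\nu_e\,\mathrm{loc}(e)\le c\sum_e\nu_e$;

(c) $F\cup Q$ is dominated by $H^\circ$.

*Proof.* Set aside the components of $H^\circ$ that have fewer than $\ell$ vertices and no endpoint of $P$. Each will be one *class*, and its edges will be internal.

**Step 1: a random routing for given lengths.** Take auxiliary lengths $\lambda_e>0$ on $H^\circ$, with distance function $\mathrm{dist}$. Let $\mathcal N(u)$ consist of the $\ell$ vertices nearest to $u$, with ties broken by index. If the component of $u$ is smaller, let $\mathcal N(u)$ be that component.

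Put in $Z$ the endpoints of $P$ and all vertices lying in more than $\ell^2$ of the sets $\mathcal N(u)$. There are at most $N/\ell$ vertices of the second kind. Next add each vertex independently with probability $\ln\ell/\ell$, and then add every $u$ whose set $\mathcal N(u)$ still has no center. These two additions have expected size at most $N(1+\ln\ell)/\ell$. Repeat them until their size is at most twice this bound. This gives (a).

Let $\rho(u)=\mathrm{dist}(u,Z)$. Since $\mathcal N(u)$ contains a center, it contains every vertex at distance less than $\rho(u)$ from $u$.

Draw $\theta$ uniformly from $[0,1/2]$ and give the vertices independent random ranks. The *proxy* of $u$ is the vertex of least rank within distance $\theta\rho(u)$ of $u$. Vertices with the same proxy form a class, and edges between classes are cut. Each center is a class by itself. The proxy of any other vertex $u$ lies in $\mathcal N(u)\setminus Z$, so every class has at most $\ell^2$ vertices.

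Let $z(u)$ be the center nearest to the proxy of $u$, with ties broken by index. Join $u$ to $z(u)$ by shortest paths through the proxy. This walk has at most $2\ell$ edges and $\lambda$-length at most $2\rho(u)$. For a cut edge $e=uv$, let $\mathcal W_e$ be the walk from $z(u)$ to $z(v)$ formed by these two walks and $e$.

Let $X_{ef}$ be the expected number of times $\mathcal W_e$ traverses $f$, given $Z$, counting zero when $e$ is internal. We claim that

$$\sum_fX_{ef}\lambda_f\le c_0\lambda_e,\qquad c_0=O(\log\ell).\tag{2}$$

Write $d=\mathrm{dist}(u,v)\le\lambda_e$, and suppose $\rho=\rho(u)\ge\rho(v)$. The walk $\mathcal W_e$ has $\lambda$-length at most $\lambda_e+4\rho$, so (2) is immediate if $d\ge\rho/2$.

Otherwise $\rho(v)\ge\rho/2$, and we use the argument of Calinescu, Karloff and Rabani [6]. For a vertex $t$, consider the ratios $\mathrm{dist}(u,t)/\rho(u)$ and $\mathrm{dist}(v,t)/\rho(v)$. At most $2\ell$ vertices have their smaller ratio at most $1/2$. For each of them, the two ratios differ by at most $3d/\rho$, because distances and radii each change by at most $d$. Order these vertices by their smaller ratio.

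If $e$ is cut, the vertex of least rank in the union of the two balls lies in exactly one ball. If this is the $j$-th vertex, then $\theta$ lies between its two ratios, and it has the least rank among the first $j$. Hence

$$\Pr[e\text{ is cut}]\le\frac{3d}{\rho}\sum_{j\le2\ell}\frac1j,$$

which proves (2).

The number $X_{ef}$ vanishes unless $e$ and $f$ are within $2\ell+1$ hops. It can be computed exactly in constant time by enumerating the relevant rank orders and intervals for $\theta$.

**Step 2: balancing the load.** Put $h_e=w_e^{-1/2}$ and $a_e=\sqrt{\nu_e}\in[1,\ell]$. Start with the vector $y=a$ and perform $g$ trials, where $g$ is fixed below. In each trial, run Step 1 with $\lambda_e=y_eh_e$, compute the loads

$$\kappa_f=\sum_e a_eX_{ef}\,h_f/h_e,$$

and replace $y$ by $y+\kappa/g$. By (2),

$$\langle y,\kappa\rangle\le c_0\langle a,y\rangle,\qquad X_{ef}h_f/h_e\le c_0y_e/y_f.$$

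The degree is bounded and $y_f\ge1$. So the second inequality gives $\|\kappa\|_\infty\le\Lambda\|y\|_\infty$, where $\Lambda$ depends only on $\ell$. Thus, whatever $g$ is, we always have $\|y\|_\infty\le\ell e^\Lambda$ and $\|\kappa\|_\infty\le\Lambda\ell e^\Lambda$.

Choose $g=\lceil(\Lambda\ell e^\Lambda)^2\rceil$. Then $\|\kappa\|_2^2\le g\|a\|_2^2\le g\|a\|_2\|y\|_2$, and

$$\|y+\kappa/g\|_2^2\le\|y\|_2^2+(2c_0+1)\|a\|_2\|y\|_2/g.$$

Each trial therefore increases $\|y\|_2$ by at most $(c_0+1)\|a\|_2/g$. From now on, let $y$ be the final vector and let $\bar\kappa$ be the average load over the trials. We have

$$\bar\kappa\le y\text{ entrywise},\qquad\|y\|_2\le(c_0+2)\|a\|_2.\tag{3}$$

Choose one trial uniformly, take its set $Z$, and draw $\theta$ and the ranks. For each cut edge define

$$\delta_e=\frac1{a_eh_e}\sum_{f\in\mathcal W_e}y_fh_f\ \ge1,$$

where sums over walks count repetitions. By (3),

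$$\mathbb E\sum_{e\text{ cut}}\nu_e\delta_e=\langle y,\bar\kappa\rangle\le(c_0+2)^2\sum_e\nu_e.\tag{4}$$

Let $\nabla_fx$ be the difference of $x$ across $f$. Cauchy–Schwarz gives

$$\frac{w_e}{\delta_e}\Big(\sum_{f\in\mathcal W_e}|\nabla_fx|\Big)^2\le\sum_{f\in\mathcal W_e}\frac{a_eh_f}{h_ey_f}\,w_f(\nabla_fx)^2.\tag{5}$$

Summed over the cut edges, the right side has expectation $\sum_f(\bar\kappa_f/y_f)w_f(\nabla_fx)^2\le H^\circ(x)$.

For each cut edge create its core edge and two *links*, $uz(u)$ and $vz(v)$, all of weight $w_e/\delta_e$. Each of the three has energy at most the left side of (5). So the core, the links and the internal edges have total expected energy at most $4H^\circ(x)$.

Repeat the final random choices until $\sum\nu_e\delta_e$ is at most twice the bound in (4). The expected energy is then at most $8H^\circ(x)$.

**Step 3: the forest.** For each class, form the graph consisting of its internal edges and the links from its vertices. This graph has at most $3\ell^2$ edges and at most one center. Give an internal edge $e$ multiplicity $\nu_e$, and give each link of a cut edge $e$ multiplicity $\nu_e\delta_e^p$. By exhaustive search, find a spanning forest satisfying Fact 2.3 for the lengths $w^{-p}$.

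Let $F$ be the union of these forests. They meet only at centers, so $F$ is a forest with at most one center per component. Moreover,

$$\sum_e\nu_e\,\mathrm{loc}(e)\le O(\log^3\ell)\Big(\sum_e\nu_e+2\sum_{e\text{ cut}}\nu_e\delta_e\Big)=O(\log^5\ell)\sum_e\nu_e.$$

Finally, divide the weights in $F$ and $Q$ by 8, and multiply each $\delta_e$ by 8. This gives (b) and (c). Apart from global sums, every operation concerns a neighborhood of constant size, which gives the work and depth bounds. ∎

### 3.2 Testing a forest on a sample

We will build a forest from a sample of the edges and then use it for all the edges. Because the forest depends on the sample, we need a bound that holds for every forest at once.

**Lemma 3.3.** Let $Q$ be a nonempty graph with at most $M$ edges and at most $M/\sqrt\ell$ vertices. Give each edge a threshold $\theta_e>0$. Let $S$ contain each edge independently with probability $1/t$. With probability at least $3/4$, every weighted forest $R$ whose vertex set contains $V(Q)$ satisfies

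$$\#\{uv\in Q:d_R(u,v)>24\theta_{uv}\}\le2t\,\#\{uv\in S:d_R(u,v)>\theta_{uv}\}+O\big(tM\log\ell/\sqrt\ell\big).$$

*Proof.* Let $\sigma_e$ be the integer power of 4 with $3\theta_e<\sigma_e\le12\theta_e$. Say that a forest $J\subseteq Q$ *explains* $e$ if it joins the endpoints of $e$ using only edges $f$ with $\sigma_f\le\sigma_e$. For two forests $J_0,J_1\subseteq Q$, let $U(J_0,J_1)$ be the set of edges explained by neither.

There are at most $\Gamma=(e\sqrt\ell)^{2M/\sqrt\ell}$ such pairs. For a fixed set $U$, the Chernoff bound gives $\Pr[|U\cap S|<|U|/(2t)]\le e^{-|U|/(8t)}$. Hence, with probability at least $3/4$, every pair satisfies

$$|U|\le2t|U\cap S|+8t\ln(4\Gamma).\tag{6}$$

Now take any $R$. Root its components, regard its edges as intervals, and let the depth of a point be its distance from the root.

For $i\in\{0,1\}$ and $\sigma$ a power of 4, define the grid $\mathcal G_i(\sigma)=\sigma(\mathbb Z+i/3)$. These grids are nested: $\mathcal G_i(4\sigma)\subseteq\mathcal G_i(\sigma)$. Also, $\mathcal G_0(\sigma)$ and $\mathcal G_1(\sigma)$ are at distance $\sigma/3$.

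Suppose $e=uv\in S$ has $d_R(u,v)\le\theta_e$. The depths along its path form an interval shorter than $\sigma_e/3$, so they avoid $\mathcal G_i(\sigma_e)$ for some $i$. Give $e$ color $i$. Let $J_i$ be a minimum spanning forest, with respect to $\sigma$, of the edges of color $i$. Then $J_i$ explains every edge of that color.

Conversely, suppose $J_i$ explains $e=uv$. Concatenate the $R$-paths of the explaining edges. By nesting, the result is a connected subset of $R$ whose depths avoid $\mathcal G_i(\sigma_e)$. Its depths therefore lie in an interval of length $\sigma_e$, and $d_R(u,v)\le2\sigma_e\le24\theta_e$.

Thus $U(J_0,J_1)$ contains every edge counted on the left side of the lemma, and its sampled edges are all counted on the right side. Inequality (6) finishes the proof. ∎

## 4 SAMPLING CONSTANT-STRETCH FORESTS

### 4.1 Reducing the number of edges

The core has few vertices, but it may have many edges. We have two ways to remove them. The first uses no recursion and takes slightly superlinear work.

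**Lemma 4.1.** Let $Q$ have at most $M$ edges and $N\le M$ vertices. In expected $O(M\log^2M)$ work and polylogarithmic depth, one can compute a graph $R$ with $O(N)$ edges that is dominated by $Q$, together with a route in $R$ for each edge of $Q$. The routes have total cost $O(M^{1-p}N^p)$.

*Proof.* Put $\vartheta=1/1080$ and $K=\vartheta^{-2}$. Starting from $Q_0=Q$, we construct graphs $Q_j$ with $N_j$ vertices until no edge remains.

In round $j$, discard loops and merge parallel edges by adding their weights. Mark the $K$ heaviest edges at each vertex, or all its edges if it has at most $K$. Output the marked edges.

Choose each vertex as a *hub* independently with probability $\vartheta$. Consider a vertex $u$ with more than $K$ neighbors. Cap its edge weights at the weight of its $K$-th heaviest edge, and let $\omega_u$ be their capped sum. Each capped weight is at most $\omega_u/K$.

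If the capped weight from $u$ to hubs is at least $\vartheta\omega_u/2$, choose a neighboring hub $z(u)$ in proportion to capped weight. Then output a *star edge* $uz(u)$ of weight $\omega_u$. Otherwise set $z(u)=u$. By Chebyshev's inequality, the second case has probability at most $4/(\vartheta K)=4\vartheta$.

Form $Q_{j+1}$ by moving each unmarked edge $uv$ to $z(u)z(v)$. Then $\mathbb EN_{j+1}\le5\vartheta N_j$. Repeat the random choices until $N_{j+1}\le N_j/108$.

Before this conditioning, $\Pr[z(u)=v]\le2w_{uv}/\omega_u$ for each neighbor $v$. After conditioning, the star edges therefore have expected energy at most $8Q_j(x)$. The unmarked edges at $u$ weigh at most $\omega_u$ in total. Applying $(a+b+c)^2\le3(a^2+b^2+c^2)$ to each moved edge gives

$$\mathbb E[Q_{j+1}(x)\mid Q_j]\le27Q_j(x).$$

Let $R$ contain the output of every round $j$, with its weights divided by $18\cdot54^j$. Then

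$$\mathbb ER(x)\le\sum_j\frac{9\cdot27^j}{18\cdot54^j}\,Q(x)=Q(x).$$

Route an edge of $Q$ along the successive star edges of its endpoints, until its image becomes a loop or is marked. In the second case, also use the marked edge.

In round $j$, the routes make at most $2M$ uses of at most $(K+1)N_j$ output edges. The edges of $Q$ using a given output edge have total weight at most its unscaled weight. By concavity, the cost of round $j$ is at most

$$(18\cdot54^j)^p\,(2M)^{1-p}\,\big((K+1)N_j\big)^p.$$

Since $54^jN_j\le2^{-j}N$, these costs sum to $O(M^{1-p}N^p)$. There are $O(\log M)$ rounds, and each can be implemented by sorting. ∎

The second way is recursive, and the following procedure covers both. Its input is a graph $Q$ with at most $M$ edges and at most $M/\sqrt\ell$ vertices. Put $t=\ell^{1/4}$.

> **Filter$(Q,M)$.** If $Q$ has no edges, return it. Otherwise:
>
> 1. Obtain a graph $R$ and routes in one of two ways.
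>    - *Direct:* apply Lemma 4.1.
>    - *Recursive:* sample each edge with probability $1/t$, obtaining $S$. Restart if $|S|>4M/t$. Multiply the sampled weights by $t$, and let $R$ be the forest of Theorem 3.1 for this graph. Use its paths as routes, with infinite cost where no path exists.
> 2. Divide the weights of $R$ by 3. An edge of $Q$ is *routed* if its route now costs at most $\ell^{-1/32}$. Otherwise it is *kept*.
> 3. Let $Q'$ consist of the edges of $R$ together with the kept edges, the latter at one third of their weight. Restart if $Q'$ has more than $M\ell^{-1/32}$ edges. Return $Q'$.

**Lemma 4.2.** Suppose conclusions 1 and 2 of Theorem 3.1 hold with $C=12c$ for graphs with at most $4M/t$ edges. Then each attempt of Filter succeeds with probability at least $1/2$, and $Q'$ is dominated by $Q$.

*Proof.* In the direct case, $R$ has $O(M\ell^{-1/2})$ edges and the routes cost $O(M\ell^{-3/8})$ in total. So $O(M\ell^{-11/32})$ edges are kept, and the attempt always succeeds.

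In the recursive case, use Lemma 3.3 with $\theta_e=\ell^{-1/8}w_e^{-p}$. With probability at least $1/2$, its conclusion holds and $|S|\le4M/t$. Before the division by 3, the sampled edges at their original weights have total cost at most $C|S|t^{-p}=C|S|\ell^{-3/16}$. So at most $C|S|\ell^{-1/16}$ of them exceed their thresholds.

By Lemma 3.3, all but

$$8CM\ell^{-1/16}+O(M\ell^{-1/4}\log\ell)$$

edges have final cost at most $72\ell^{-1/8}\le\ell^{-1/32}$. The forest $R$ has at most $16M\ell^{-1/4}$ edges. Since $C=O(\log^5\ell)$, the attempt succeeds.

The reweighted sample has expected energy $Q(x)$. In either case, conditioning on success leaves the expected energy of the unscaled $R$ at most $2Q(x)$. The unscaled kept edges contribute at most $Q(x)$. Division by 3 gives domination. ∎

### 4.2 The sampling algorithm

We alternate the two reductions. An edge created in one round may carry the routes of many earlier edges, so we give each edge an *importance* $q_e\ge1$. Edges of high importance are protected and pass to the next round with no loss of weight. Put $k=\ell^{1/64}$ and $r=1+1/64$.

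> **Algorithm 1: SampleForest$(H)$.** Set $H_0=H$ and every $q_e=1$. For $j=0,1,\dots$, while $H_j$ has an edge:
>
> 1. Let $b_j=\sum_e\min(q_e,\ell)^r$ and $P=\{e:q_e>\ell\}$.
> 2. Replace each vertex of degree $d$ by a path consisting of the vertex and $d-1$ copies. Attach one incident edge to each vertex of the path. Give each path edge importance 1 and weight $(\max_ew_e)(\sum_eq_e)^2$.
> 3. Apply Lemma 3.2 with $\nu_e=q_e^r$, obtaining $F_j$ and $Q$.
> 4. Compute $Q'=\mathrm{Filter}(Q,3b_j)$ and set $H_{j+1}=P\cup Q'$.
> 5. Set $\tilde q_e=q_e$ for $e\in P$. For a kept edge arising from a cut edge $e$, set $\tilde q=q_e(3\delta_e)^p$. For $f\in R$, set $\tilde q_f=\sum_eq_e(w_e/w_f)^p$, summed over the cut edges $e$ whose core edges are routed through $f$.
> 6. Give each edge of $H_{j+1}$ the importance $\max(1,\tilde q/k)$.
>
> Return $T=\bigcup_jF_j$.

*Proof of Theorem 3.1.* We prove the two conclusions with $C=12c$ by induction on $m$, for any choice between the two variants of Filter.

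We have $|E(H_j)|\le b_j$ and $|P|\le b_j/\ell$. After step 2 there are at most $2b_j$ vertices and $3b_j$ edges, and $\sum\nu_e\le3b_j$. By Lemma 3.2(a), the input to Filter is admissible.

**A potential function.** Define the convex function

$$\psi(q)=\begin{cases}q^r,&0\le q\le\ell,\\ \ell^r+r\ell^{r-1}(q-\ell),&q>\ell.\end{cases}$$

It satisfies $\psi(q)\le q^r$ and $\psi(q)\le r\ell^{r-1}q$. Put $\Phi_j=k^j\sum_{e\in H_j}\psi(q_e)$, so that $\Phi_0=m$ and $k^jb_j\le\Phi_j$. We show, round by round, that

$$\Phi_{j+1}\le\Phi_j-k^jb_j/4.\tag{7}$$

The earlier rounds give $b_j\le m/k^j$. A recursive call therefore has at most $12m/t<m$ edges, and Lemma 4.2 applies by induction. We bound the contributions to $\Phi_{j+1}/k^j$.

A protected edge contributes $k\psi(q_e/k)$. By convexity, $\psi(q)-k\psi(q/k)$ is nondecreasing in $q$. At $q=\ell$ it equals $\ell^r(1-k^{1-r})\ge\ell^r/2$. So the contribution of this edge is at most $\psi(q_e)-\ell^r/2$.

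An edge of $Q'$ contributes at most $k+k\psi(\tilde q/k)$. We sum these terms using Lemma 3.2(b), $\delta_e\ge1$ and $pr\le1$.

- The terms $k$ sum to at most $3b_jk\ell^{-1/32}$.
- The remaining terms for kept edges sum to at most $k^{1-r}\sum q_e^r(3\delta_e)^{pr}\le9cb_jk^{1-r}$.
- We have $\sum_{f\in R}\tilde q_f\le\ell^{-1/32}\sum q_e\delta_e^p\le3cb_j\ell^{-1/32}$. So the remaining terms for $R$ sum to at most $3rcb_j\ell^{r-1-1/32}$.

Each bound is $b_j$ times a quantity that tends to zero as $\ell$ grows. Their sum is therefore at most $b_j/4$.

The unprotected edges of $H_j$ have disappeared, which releases $\sum_{e\in H_j-P}q_e^r$. Together with $\ell^r/2$ for each protected edge, this is at least $b_j/2$. This proves (7). In particular,

$$|E(H_j)|\le b_j\le m/k^j,\qquad\sum_jk^jb_j\le4m.\tag{8}$$

**The two conclusions.** Later forests meet $F_j$ only at centers, and each component of $F_j$ has at most one center. Hence $T$ is a forest. It has at most $\sum_j2|E(H_j)|\le4m$ edges.

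Let $\mathcal C_j=k^j\sum_{e\in H_j}q_e\,\mathrm{cost}_T(e)$. The weight $W$ used in step 2 satisfies $\sum_eq_e(w_e/W)^p\le1$. So, by the triangle inequality, $\mathcal C_j$ is at most the corresponding sum for the split graph. Applying the triangle inequality again along the routes, and using step 5 and Lemma 3.2(b), we get

$$\mathcal C_j\le k^j\sum_eq_e\,\mathrm{loc}(e)+\mathcal C_{j+1}\le3ck^jb_j+\mathcal C_{j+1}.$$

By (8), $\mathcal C_0\le12cm$.

Step 2 does not change the energy, since copies have equal values. Lemmas 3.2(c) and 4.2 give, conditionally on the earlier rounds,

$$\mathbb E\big[F_j(x)+H_{j+1}(x)\big]\le H_j(x).$$

Summing over $j$ shows that $T$ is dominated by $H$.

**Complexity analysis.** Let $m_0$ be the size of the top-level input. Throughout the recursion, use the direct variant of Filter exactly when $M\le M_*=m_0/\log^4m_0$.

Consider a call on $m$ edges. It has $O(\log m_0)$ rounds. In the recursive variant, lowest common ancestors give all route costs, and subtree sums give all the values $\tilde q_f$. So by Fact 2.2 and (8), the call takes expected $O(m)$ work, apart from its recursive calls and direct filters.

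Its direct filters have $M\le\sqrt{3b_jM_*}$. By (8), they take total expected work $O(\sqrt{mM_*}\log^2m_0)$.

The sizes $m'$ of its children satisfy

$$\mathbb E\sum\sqrt{m'}\le\sum_j2\sqrt{12m/(tk^j)}\le\sqrt m/2.$$

Summed over the whole recursion, this gives $\mathbb E\sum\sqrt m\le2\sqrt{m_0}$, and hence $\mathbb E\sum m\le2m_0$. The total expected work is

$$O\big(m_0+\sqrt{m_0M_*}\log^2m_0\big)=O(m_0).$$

A call has children only if $3m>M_*$. The expected number of such calls is $O(\sqrt{m_0/M_*})=O(\log^2m_0)$, and each has $O(\log m_0)$ children in expectation. Each call has polylogarithmic expected depth of its own. Running the calls one after another therefore takes polylogarithmic expected depth. ∎

## 5 A LINEAR-WORK PARALLEL SOLVER

**Theorem 5.1.** Let $L$ be the Laplacian of a connected undirected graph with $m$ edges and arbitrary positive weights. Let $b\perp\mathbf 1$ and $0<\epsilon\le1/2$. In the model of Section 2, one can compute $x$ with

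$$\mathbb E\|x-L^+b\|_L^2\le\epsilon^2\|L^+b\|_L^2$$

using $O(m\log(1/\epsilon))$ work and $\log^{O(1)}m\cdot\log(1/\epsilon)$ depth, both in the worst case.

We may assume that $m$ exceeds a large constant. Sample $T$ by Theorem 3.1 and keep its component containing the original vertices. Pad $L$ with zeros on the copies. We first solve systems in $L+L_T$, and then use them to solve systems in $L$.

### 5.1 Sampled products and skeletons

Let $\mathcal H$ be the space of vectors on $V(T)$ that sum to zero, with inner product $\langle u,v\rangle=u^\top L_T^+v$. For an edge $e=vv'$, put $a_e=\sqrt{w_e}(\mathbf e_v-\mathbf e_{v'})$. Then

$$A:=LL_T^+=\sum_ea_e\langle a_e,\cdot\rangle,\qquad\|a_e\|^2=s_e,\qquad\sum_es_e^{3/4}\le Cm.$$

The operator $A$ is self-adjoint and positive semidefinite on $\mathcal H$.

Put the edges with $s_e\le1$ in bucket 0, and those with $2^{j-1}<s_e\le2^j$ in bucket $j\ge1$. Let $n_j$ be the bucket sizes. There are $O(\log m)$ buckets. Repeated doubling finds all bucket indices in $O(m)$ total work, since $\sum s_e^{3/4}=O(m)$.

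For $\chi>0$, a *$\chi$-sample* $\hat A$ is defined bucket by bucket. If $2^j\ge\chi$, include all terms of bucket $j$. Otherwise draw $q_j=\lceil n_j2^j/\chi\rceil$ of its terms uniformly with replacement, and multiply each by $n_j/q_j$.

The sample has $O(m\chi^{-3/4}+\log m)$ terms, and each random term has norm at most $\chi$. Also $\mathbb E\hat A=A$. By independence, with the sum over the sampled buckets,

$$\mathbb E\|(\hat A-A)u\|^2\le\sum_j\frac{n_j}{q_j}\sum_{e\in\text{bucket }j}s_e\langle a_e,u\rangle^2\le\chi\langle u,Au\rangle.\tag{9}$$

The *skeleton* of a vertex set consists of that set and the branch vertices of the smallest subtree spanning it. It is at most twice as large as the set. For a skeleton $S$, let $T_S$ be the tree on $S$ obtained by replacing each connecting path by one edge of the same resistance. Let $\mathcal H_S$ be the subspace of vectors supported on $S$.

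The orthogonal projection $r_S$ of a vector $r$ onto $\mathcal H_S$ is easy to compute. First move the entries on each hanging subtree to its point of attachment. Then split each entry on a connecting path between the ends of the path, by linear interpolation in resistance. This is the projection because, for $u\in\mathcal H_S$, the potential $L_T^+u$ is constant on hanging subtrees and linear along connecting paths.

By Fact 2.2, both $T_S$ and $r_S$ can be computed in expected work linear in the size of the current tree, and in polylogarithmic depth. Inner products within $\mathcal H_S$ can be evaluated on $T_S$ alone.

### 5.2 The proposed algorithm

Take a large constant $\kappa$ and set

$$\xi=\frac1{32\kappa},\qquad\sigma=\frac{\xi}{8\kappa},\qquad\rho=1-\frac1{\sqrt\kappa},\qquad J=\Big\lceil2\sqrt\kappa\,\ln\frac{16\sqrt\kappa}{\xi}\Big\rceil\le\kappa^{5/8}.$$

Let $h=O(\log\log m)$ be the least integer with $\kappa^{h/8}\ge\log^{c_*+2}m$. Define

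$$B_i=\kappa^iI+A,\qquad\|u\|_i^2=\langle u,B_iu\rangle,\qquad\|r\|_{i*}^2=\langle r,B_i^{-1}r\rangle.$$

> **Algorithm 2: Solve$_i(r)$.**
>
> *If $i=h$:* Draw a $\chi$-sample $\hat A$ with $\chi=\xi^2\kappa^h/(C_1\log m)$, where $C_1$ is a large constant. Let $S$ be the skeleton of the sampled endpoints, and let $\hat B=\kappa^hI+\hat A$. Use Fact 2.4 to solve $\hat Bu=r_S$ in $\mathcal H_S$ to relative error $\xi/4$. Return $u+\kappa^{-h}(r-r_S)$.
>
> *If $i<h$:* Set $u_{-1}=u_0=0$. For $t=0,\dots,J-1$, draw a fresh $(\sigma^2\kappa^i)$-sample $\hat A_t$ and set
> $$u_{t+1}=u_t+\rho^2(u_t-u_{t-1})+\mathrm{Solve}_{i+1}\big(r-\kappa^iu_t-\hat A_tu_t\big).$$
> Return $u_J$.

With $u=L_{T_S}y$, the bottom equation is the Laplacian system of the graph formed by $\kappa^hT_S$ and the reweighted sampled edges, and the energy norms agree. We list this graph in a canonical order. Thus each call depends only on its input and on the random choices made within it.

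A bottom call is *good* if Fact 2.4 succeeds and $(1-\xi/4)B_h\preceq\hat B\preceq(1+\xi/4)B_h$. After normalization by $B_h$, each random term has norm at most $\chi/\kappa^h$. By Facts 2.4 and 2.5, a bottom call is good with probability at least $1-2m^{-2}$, whatever its input.

For the analysis, the *ideal run* replaces the output of every bad bottom call by $B_h^{-1}r$.

**Lemma 5.2.** In the ideal run, $\mathbb E\|\mathrm{Solve}_i(r)-B_i^{-1}r\|_i^2\le\xi^2\|r\|_{i*}^2$ for every fixed $r$.

*Proof.* In a good bottom call, the sampling and the approximate solve each contribute error at most $(\xi/3)\|r\|_{h*}$. This proves the case $i=h$. We continue by downward induction.

Normalize $\|r\|_{i*}=1$. Let $e_t=u_t-B_i^{-1}r$ and $E_t=(\mathbb E\|e_t\|_i^2)^{1/2}$. Let $r_t$ be the argument of the recursive call in step $t$. Then

$$e_{t+1}=\big((1+\rho^2)I-B_{i+1}^{-1}B_i\big)e_t-\rho^2e_{t-1}+\zeta_t,$$

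where

$$\zeta_t=\big(\mathrm{Solve}_{i+1}(r_t)-B_{i+1}^{-1}r_t\big)+B_{i+1}^{-1}(A-\hat A_t)u_t.$$

We have $\kappa^iI\preceq B_i\preceq B_{i+1}$. So (9) bounds the root-mean-square $i$-norm of the second term by $\sigma(1+E_t)$. By induction, that of the first term is at most $\xi(E_t+\sigma(1+E_t))$. Therefore

$$(\mathbb E\|\zeta_t\|_i^2)^{1/2}\le2\xi E_t+2\sigma.$$

The operator $B_{i+1}^{-1}B_i$ commutes with $B_i$, and its eigenvalues $\lambda$ lie in $[1/\kappa,1]\subseteq[(1-\rho)^2,(1+\rho)^2]$. For such $\lambda$, both roots of $z^2-(1+\rho^2-\lambda)z+\rho^2$ have modulus $\rho$. So the solution of the scalar homogeneous recurrence with $g_{-1}=0$ and $g_0=1$ satisfies $|g_t|\le(t+1)\rho^t$. In each eigenspace,

$$e_t=(g_t-\rho^2g_{t-1})e_0+\sum_{s<t}g_{t-1-s}\zeta_s.$$

Put $\bar\rho=1-1/(2\sqrt\kappa)$. Since $\rho\le\bar\rho^2$, we have

$$(t+1)\rho^t\le2\sqrt\kappa\,\bar\rho^t,\qquad\sum_t(t+1)\rho^t=\kappa,\qquad\sum_t(t+1)(\rho/\bar\rho)^t\le4\kappa.$$

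Minkowski's inequality now gives

$$E_t\le4\sqrt\kappa\,\bar\rho^t+\sum_{s<t}(t-s)\rho^{t-1-s}(2\xi E_s+2\sigma).$$

It follows by induction on $t$ that $E_t\le8\sqrt\kappa\,\bar\rho^t+4\kappa\sigma$. Indeed, under this hypothesis the sum is at most

$$128\,\xi\kappa^{3/2}\bar\rho^t+\kappa\sigma(8\xi\kappa+2)\le4\sqrt\kappa\,\bar\rho^t+4\kappa\sigma.$$

The choices of $J$ and $\sigma$ give $E_J\le\xi$. ∎

**Lemma 5.3.** Solve$_0$ can be executed in expected $O(m)$ work and polylogarithmic depth.

*Proof.* The samples do not depend on the iterates, so we draw them all in advance. For each call, let $S$ be the skeleton of all endpoints sampled in that call and its descendants. We claim that there is a scalar $z_i$, depending only on the level, such that for fixed random choices

$$\mathrm{Solve}_i(r)=z_i(r-r_S)+\mathrm{Solve}_i(r_S),\qquad\mathrm{Solve}_i(r_S)\in\mathcal H_S.\tag{10}$$

This holds at level $h$ with $z_h=\kappa^{-h}$. At a level $i<h$, each $\hat A_t$ annihilates $\mathcal H_S^\perp$ and maps into $\mathcal H_S$. The skeleton of each child is contained in $S$. By induction, the child multiplies the $\mathcal H_S^\perp$-component of its input by $z_{i+1}$, and separately maps the other component into $\mathcal H_S$.

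Hence the $\mathcal H_S^\perp$-component of $u_t$ is a multiple of $r-r_S$. Its coefficient follows a scalar recurrence that does not involve the samples. This proves (10) and shows how to compute $z_i$.

By (10), each call can work entirely on its own tree $T_S$. Its parent computes that tree and the projected input.

Let $\bar q_i=O(m\kappa^{-3i/4}+\log m)$ bound the size of a sample at level $i<h$, and let $\bar q_h=O(m\kappa^{-3h/4}\log m+\log m)$. A call at level $i$ and its descendants draw $O(\sum_{j\ge i}J^{j-i}\bar q_j)$ edges. Since $J$ is constant, this also bounds the call's own expected work, apart from Fact 2.4.

There are $J^i\le\kappa^{5i/8}$ calls at level $i$. By the choice of $h$, the total expected work is

$$O\Big(m+\sum_{j\le h}(j+1)J^j\bar q_j+J^h\bar q_h\log^{c_*}m\Big)=O(m).$$

There are $O(J^h)=\log^{O(1)}m$ calls, and each has polylogarithmic expected depth of its own. ∎

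### 5.3 Analysis of the solver

*Proof of Theorem 5.1.* Start with $x=0$ and repeat the following iteration.

1. Sample a fresh tree $T$.
2. Let $r=b-Lx$, padded with zeros, and compute $y=L_T^+\mathrm{Solve}_0(r)$.
3. If $2r^\top y-y^\top Ly\ge0$, add to $x$ the restriction of $y$ to the original vertices.

Abandon an iteration if it exceeds eight times the bound on its expected work or on its expected depth. Let $\mathcal E$ be the event that it is not abandoned and all its bottom calls are good. Then

$$\Pr[\mathcal E]\ge3/4-2J^hm^{-2}\ge1/2.$$

Condition on the current $x$. Put $e=L^+b-x$, $K=L+L_T$, $y^*=K^+r$, and

$$\gamma=r^\top K^+r=\max_z\,(2r^\top z-z^\top Kz).$$

Since $K\succeq L$ and $r=Le$, we have $\gamma\le\|e\|_L^2$. Also,

$$\|e\|_L^2-\|e-y\|_L^2=2r^\top y-y^\top Ly\ge\gamma-\|y-y^*\|_K^2.\tag{11}$$

In particular, the test in step 3 ensures that the error never increases.

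Extend $e$ to the copies and take $z=e/4$ in the formula for $\gamma$. This gives

$$\gamma\ge\tfrac12\|e\|_L^2-\tfrac1{16}\big(\|e\|_L^2+T(e)\big).$$

The vector $e$ was fixed before $T$ was drawn, so $\mathbb E\,T(e)\le\|e\|_L^2$. Consequently $\mathbb E[\gamma\mathbf 1_{\mathcal E}]\ge\|e\|_L^2/8$.

Under the correspondence $y=L_T^+u$, we have $B_0u=Ky$, $\|u\|_0=\|y\|_K$ and $\|r\|_{0*}^2=\gamma$. On $\mathcal E$, the actual run equals the ideal run. Lemma 5.2 therefore gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|y-y^*\|_K^2\big]\le\xi^2\|e\|_L^2\le\|e\|_L^2/16.$$

By (11), each iteration multiplies the expected squared error by at most $15/16$. So $O(\log(1/\epsilon))$ iterations suffice. By Theorem 3.1 and Lemma 5.3, the budget of each iteration is $O(m)$ work and polylogarithmic depth. ∎

## 6 SINGLE SOURCE AND SINGLE TARGET PPR QUERIES

The queries of [19] ask for relative error $\epsilon$ on all values at least $\mu$ in one row or column of $\pi$, with failure probability $p_f$. We obtain additive error $\epsilon\mu$ on every entry, which implies this guarantee.

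**Theorem 6.1.** Let $G$ be a weighted undirected graph with $m$ edges and no isolated vertices. Let $s$ be a vertex, let $\alpha\in(0,1)$, and let $\epsilon,\mu,p_f\in(0,1/2]$. Put

$$\mathcal L=\log\frac{d_{\max}}{d_{\min}\,\epsilon\mu p_f}.$$

In the model of Section 2, one can compute estimates of $\pi(s,v)$ and $\pi(v,s)$ for all $v$ using $O(m\mathcal L)$ work and $\mathcal L\log^{O(1)}m$ depth. With probability at least $1-p_f$, every estimate has additive error at most $\epsilon\mu$.

In particular, on simple unweighted graphs with $\mu=p_f=1/n$, the work is $O(m\log(n/\epsilon))$ for every $\alpha$.

*Proof.* Add a vertex $o$ and join it to each $v$ by an edge of weight $\beta d_v$. The resulting graph is connected and has at most $3m$ edges.

Apply Theorem 5.1 with $b=\beta(\mathbf e_s-\mathbf e_o)$ and accuracy $\epsilon'$. Shift the output $x$ and the exact solution $x^*$ so that both vanish at $o$. Then $x^*=\beta(L+\beta D)^{-1}\mathbf e_s$, and (1) gives

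$$\pi(s,v)=d_vx^*_v,\qquad\pi(v,s)=d_sx_v^*.$$

We return $d_vx_v$ and $d_sx_v$.

The energy of $x^*$ is $\beta x_s^*=\beta\pi(s,s)/d_s\le\beta/d_s$. The energy of $x-x^*$ is at least $\beta\sum_vd_v(x_v-x_v^*)^2$. The factor $\beta$ cancels, leaving

$$\mathbb E\sum_vd_sd_v(x_v-x_v^*)^2\le\epsilon'^2.$$

By Markov's inequality, with probability at least $1-p_f$, every estimate has error at most $\epsilon'\sqrt{d_{\max}/(d_{\min}p_f)}$. Take $\epsilon'=\epsilon\mu\sqrt{p_fd_{\min}/d_{\max}}$. ∎

## 7 RELATED WORK

**PageRank computation.** Local push [2] and the forest estimators of [19] have bounds polynomial in $1/\alpha$. Bertram and Jensen [4] determine the complexity of PPR estimation on undirected graphs for constant $\alpha$, up to logarithmic factors. Li, Xu, Yang and Zhou [18] use idealized linear system solves to remove $\alpha$ from local PPR computation with degree-normalized error. Those results concern local or sublinear computation, whereas ours computes the whole vector.

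**Laplacian solvers.** Nearly linear time solvers begin with Spielman and Teng [26], and Peng and Spielman [21] obtained polylogarithmic depth. Lee, Peng and Spielman [17] achieve linear work per digit after a preprocessing phase with superlinear work. We use the solver of [25] only on instances smaller than the input by a polylogarithmic factor.

Several ingredients of Section 5 have earlier sources. The chain obtained by scaling one tree is from Koutis, Miller and Peng [15], and Blelloch et al. [5] end a solver chain early to reduce depth. Progress in expectation from stretch-based sampling appears in [7, 14], and compressing a tree for a batch of samples appears in [9]. The inner iteration is Polyak's [22]. In contrast to [7, 12], we use the samples above the last level only for matrix–vector products and never invert them. This is why constant accuracy suffices at each level.

**Random forests and tree embeddings.** Low-stretch spanning trees were introduced in [1]. The closest predecessor of Theorem 3.1 is by Cohen, Miller, Pachocki, Peng and Xu [8]. They allow copies of vertices and obtain $p$-th power stretch $O(\log^pn)$, with every tree embeddable in the graph. Jambulapati and Sidford [12] reach $(\log\log n)^{O(1)}$ distortion by adding edges to a tree. Random spanning trees reweighted by their inverse edge marginals have the correct expected Laplacian (see [16]), but they do not give constant stretch.

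Our construction uses the partition argument of [6], and load balancing and core graphs in the manner of Räcke [23] and Mądry [20]. The clustering in Lemma 4.1 is related to that of Baswana and Sen [3]. The recursive filter follows the sampling strategy of Karger, Klein and Tarjan [13]. Lemma 3.3 combines a standard sample compression argument with the one-third shift of nested grids.

## 8 CONCLUSION

When its energy is bounded only in expectation, a random forest can have constant average $3/4$-th power stretch, and it can be sampled in linear expected work. In exact arithmetic, this gives a Laplacian solver with linear work and polylogarithmic depth per digit. It also removes $\alpha$ from the cost of parallel PPR computation on undirected graphs. We leave open a finite-precision analysis, practical constants, and whether linear work is compatible with the $O(\log^2n\log\log n)$ depth of [25].
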